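# Bayesian Estimation of a Weakly Identified Scalar Parameter from Conditional Moments: Calibration, and the Efficiency Bound for Linear IV

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar conditional moment restriction with linear controls and one parameter of interest, which may be weakly identified. The restriction is expanded into $K\le n^{1/5}$ unconditional moments, and inference is based on the profile exponentially tilted empirical likelihood. Our smoothness, tail and shape conditions cover heteroskedastic linear instrumental variables (IV) regression. The usual posterior can be badly overconfident: if $K\to\infty$ and the concentration parameter is $O(\sqrt K)$, it gives exponentially small mass to a neighborhood of the truth. We replace the choice of $K$ by a weighted geometric pool of $L=O(\log K)$ nested likelihoods. The pooled posterior satisfies a calibrated Bernstein-von Mises theorem with variance $1/J$, where $J$ is the value of an explicit quadratic program. This requires $J\to\infty$ for oracle weights and $J/L^5\to\infty$ for estimated weights. For linear IV with a weak first stage, under a localization condition on the heteroskedasticity, $1/J$ is the exact asymptotic minimax variance over first stages with at least a given profile of concentration parameters. If $J$ is bounded, no estimator is uniformly consistent over that class.

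## 1 Introduction

We study prior-posterior inference on a scalar $\theta$ defined by
$$
\mathbf E[r(W,\theta)-\gamma'U\mid Z]=0, \tag{1.1}
$$
where $r$ is a known scalar function and $U$ is a vector of known functions of $Z$. Chib, Shin and Simoni (2022) convert conditional restrictions into $K$ unconditional moments and multiply the prior by their exponentially tilted empirical likelihood (ETEL). When identification is strong and $K$ grows slowly, the posterior is asymptotically normal and attains the bound of Chamberlain (1987).

In IV regression and asset pricing, however, $Z$ often carries little information about $\theta$. Each added moment then brings signal and noise of comparable size. Chamberlain's bound ignores the noise, because it treats the optimal instrument as if it could be learned at no cost. We ask how much information about $\theta$ can actually be recovered, and whether a posterior can recover it and report it correctly.

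Take nested sets of $K_1<\dots<K_L$ expanded moments. Let $I_j$ be the concentration parameter of the $j$th set, and let $V$ be the asymptotic covariance matrix of the $L$ ETEL scores. Define
$$
J=\max_{\alpha\ge0}\;\{2\alpha'I-\alpha'V\alpha\}. \tag{1.2}
$$
We raise the $j$th likelihood to the power $\alpha_j$ that solves (1.2), and multiply. Under the regularity conditions of Section 3.1, we obtain three results.

First, a single untempered likelihood fails when identification is weak relative to $K$ (Theorem 1). If $I/\sqrt K\to\infty$, its credible intervals have nominal coverage only when $I/K\to\infty$. If $I=O(\sqrt K)$ and $K\to\infty$, it rules out the true value.

Second, the pooled posterior is asymptotically normal with variance $1/J$, and this is also the asymptotic variance of its center (Theorem 2). This holds for $J\to\infty$ with oracle weights, and for $J/L^5\to\infty$ with estimated weights.

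Third, in weak linear IV regression with localized heteroskedasticity, no estimator does better uniformly over first stages whose concentration parameters are at least $I_1,\dots,I_L$ (Theorem 3). The constant is exact. Chamberlain's information and the many weak moment variance of Newey and Windmeijer (2009) are special cases of (1.2). In general, $J$ can exceed the precision of every single choice of $K$ by an unbounded factor.

Several lines of earlier work are close. Walker (2024) and Kankanala (2025) prove other Bernstein-von Mises (BvM) theorems for conditional moments, with a fixed data distribution. Andrews and Mikusheva (2022) derive quasi-posteriors under weak identification for a fixed number of moments, and their Gaussian priors produce a tempered criterion.

For one set of many instruments, the inflated variance is due to Bekker (1994) and Newey and Windmeijer (2009); see also Wang, Chan and Ye (2025). The $\sqrt K$ threshold is due to Chao and Swanson (2005) and Mikusheva and Sun (2022). In the homoskedastic Gaussian model, Chamberlain and Imbens (2004) correct the likelihood by random effects, and Chioda and Jansson (2009) prove optimality among invariant procedures. These results correspond to $L=1$.

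Donald and Newey (2001) select, and Kuersteiner and Okui (2010) average, nested instruments to reduce higher-order error under strong identification. Antoine and Lavergne (2014) and Carrasco and Tchuente (2016) give conditions under which the classical bound survives weaker identification. Our concern is the range in which it does not.

The weighting principle is that of composite likelihood (Lindsay, 1988), and the weights act as the monotone shrinkage of Beran and Dümbgen (1998). The lower bound uses Gaussian priors in the manner of Pinsker (1980) and Ermakov (1990). Dalalyan, Golubev and Tsybakov (2006) used this device for second-order efficiency in a shift model. To our knowledge, the first-order bound for a general profile and its attainment by a calibrated posterior are new.

Section 2 describes the setting. Section 3 contains the prior-posterior analysis and Section 4 the efficiency bound. Section 5 concludes. Proofs are in the Appendix.

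## 2 Setting and Motivation

We observe i.i.d. copies $W_1,\dots,W_n$ of a vector $W$ that contains $Z$. Its distribution $P$ may change with $n$ and satisfies (1.1) at $(\theta_*,\gamma_*)$. The parameter $\theta$ lies in a fixed compact interval $\Theta$ and has a fixed continuous, positive prior density $\pi$. The controls span a space $\mathcal U$ of fixed dimension $m\ge0$. Positive constants $c,C$ do not depend on $n$ or $j$ and may change from line to line. For functions, $\|\cdot\|$ is the $L^2(P)$ norm.

**Example 1** (IV regression). Let $W=(Y,X,Z)$ and
$$
\mathbf E[Y-\theta X-\gamma'U\mid Z]=0. \tag{2.1}
$$
The first stage $\mathbf E[X\mid Z]$ and the heteroskedasticity are unknown. The first stage may shrink with $n$, and it may be spread over many basis functions.

Let $e_\theta$ be $r(\cdot,\theta)$ minus its $L^2(P)$ projection on $\mathcal U$. A dot denotes a derivative in $\theta$. Put $\varepsilon=e_{\theta_*}$, $G=-\dot e_{\theta_*}$, and
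$$
\sigma^2=\mathbf E[\varepsilon^2\mid Z],\qquad \beta=\mathbf E[\varepsilon G\mid Z]/\sigma^2,\qquad \kappa=\mathbf E[G^2\mid Z]/\sigma^2-\beta^2 .
$$
In Example 1, $G$ is $X$ net of the controls, $\beta$ measures endogeneity, and $\kappa$ measures the remaining noise in the first stage.

## 3 Prior-Posterior Analysis

### 3.1 Expanded moment conditions

Let $\mathcal U\subset\mathcal A_1\subset\dots\subset\mathcal A_L$ be linear spaces of functions of $Z$, such as splines on refining knots. The spaces and their number may depend on $n$. Let $\mathcal R_j$ be the orthogonal complement of $\mathcal U$ in $\mathcal A_j$. Write $K_j$ for its dimension, $q_j$ for a basis, and $\|g\|_j$ for the norm of the projection of $g$ on $\mathcal R_j$.

**Assumption 1.** $K_1\ge1$, $K_{j+1}\ge2K_j$, $K:=K_L\le n^{1/5}$, and $\|a\|_\infty\le C\sqrt K\|a\|$ for $a\in\mathcal A_L$.

Thus $L\le1+\log_2K$. The range of $K$ includes the order $n^{1/6}$ recommended by Chib, Shin and Simoni (2022).

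**Assumption 2.** (a) $\theta_*$ is at distance at least $c$ from the endpoints of $\Theta$. (b) $e_\theta$ is three times continuously differentiable in $\theta$, and $F=\max_{0\le k\le3}\sup_\theta|\partial_\theta^ke_\theta|$ satisfies $\mathbf E[e^{cF}\mid Z]\le C$. (c) For every $\theta$, the second moment matrix of $(e_\theta,\dot e_\theta)$ given $Z$ has smallest eigenvalue at least $c$.

**Assumption 3.** For all $j$, all $\theta$ and $k=1,2,3$,
$$
\|e_\theta\|_j\ge c|\theta-\theta_*|\,\|G\|_j,\qquad \|\partial^k_\theta e_\theta\|_j\le C\|G\|_j .
$$

Assumption 3 restricts the shape of the moments as functions of $\theta$, but not their size. It always holds in Example 1. Neither assumption requires smoothness in $Z$.

Let $\hat p_i$ be the probabilities of maximal entropy subject to $\sum_ip_i\,a(Z_i)\{r(W_i,\theta)-\gamma'U_i\}=0$ for all $a\in\mathcal A_j$. The log ETEL and its profile are
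$$
\ell_j(\theta,\gamma)=\sum_{i=1}^n\log(n\hat p_i),\qquad \ell_j(\theta)=\sup_\gamma\ell_j(\theta,\gamma),
$$
with value $-\infty$ when no positive solution exists.

Let $\Omega_j=\mathbf E[\varepsilon^2q_jq_j']$ and $C_{jk}=\mathbf E[\varepsilon Gq_jq_k']$. For $j\le k$, the signal and the noise are
$$
I_j=n\,\mathbf E[Gq_j]'\Omega_j^{-1}\mathbf E[Gq_j],\qquad
N_{jk}=N_{kj}=\operatorname{tr}\big(\Omega_j^{-1}\{\mathbf E[G^2q_jq_j']-C_{jk}\Omega_k^{-1}C_{jk}'\}\big).
$$
The noise $N_{jk}$ is of exact order $K_{j\wedge k}$. The matrix in (1.2) is
$$
V_{jk}=I_{j\wedge k}+N_{jk}.
$$

### 3.2 A single value of $K$

Take $L=1$ and drop the subscripts. The posterior is proportional to $\pi(\theta)e^{\ell(\theta)}$. Without controls, this is exactly the posterior of Chib, Shin and Simoni (2022).

**Theorem 1.** *Let Assumptions 1-3 hold.*

*(a) If $I/\sqrt K\to\infty$, the posterior is within $o_p(1)$ in total variation of $\mathcal N(\hat\theta,1/I)$, where*
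$$
I(I+N)^{-1/2}(\hat\theta-\theta_*)\to_d\mathcal N(0,1).
$$
*The equal-tailed interval of posterior probability $2\Phi(z)-1$ has coverage $2\Phi\big(z\sqrt{I/(I+N)}\big)-1+o(1)$.*

*(b) Let $K\to\infty$ and $I=O(\sqrt K)$. For every $\eta>0$ there is $d>0$ such that, for large $n$ and with probability at least $1-\eta$,*
$$
\pi(|\theta-\theta_*|\le d\mid W_{1:n})\le e^{-d\sqrt K},\qquad \int e^{\ell(\theta)-\ell(\theta_*)}\pi(\theta)\,d\theta\ge e^{d\sqrt K}.
$$

The sampling variance in (a) is that of Newey and Windmeijer (2009). Part (b) covers instruments that are entirely irrelevant, and it also bears on model comparison. If $\theta_*=0$ in Example 1, the marginal likelihood decisively prefers the model that contains the superfluous regressor.

### 3.3 Pooled posterior distribution

For $\alpha$ in $\mathbb S=\{\alpha\ge0:\sum_j\alpha_j\le1\}$, define
$$
\pi_\alpha(\theta\mid W_{1:n})\propto\pi(\theta)e^{\ell_\alpha(\theta)},\qquad \ell_\alpha=\sum_j\alpha_j\ell_j,
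$$
with $0\cdot(-\infty)=0$. The curvature of $\ell_\alpha$ is about $H(\alpha)=\alpha'I$, and the variance of its score is about $V(\alpha)=\alpha'V\alpha$. We show in the Appendix that the maximizer $\alpha^*$ of (1.2) lies in $\mathbb S$ and satisfies
$$
H(\alpha^*)=V(\alpha^*)=J,\qquad H(\alpha)^2\le J\,V(\alpha)\quad\text{for all }\alpha\ge0. \tag{3.1}
$$
The same weights therefore restore the information equality and minimize the sandwich variance.

To estimate them, let $\tilde\theta$ minimize $\sum_j(-2\ell_j(\theta)-K_j)_+^2/K_j$ to within one. Let $\hat e$ and $\hat G$ be the residuals from the sample regressions of $r(\cdot,\tilde\theta)$ and $-\dot r(\cdot,\tilde\theta)$ on $U$. Let $B_j$ be an $n\times K_j$ basis matrix for the elements of $\mathcal A_j$ that are orthogonal to $U$ in the sample. Put $O^j=B_j\{B_j'\operatorname{diag}(\hat e_i^2)B_j\}^{-1}B_j'$ and, for $j\le k$,
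$$
\hat I_j=\sum_{i\ne i'}O^j_{ii'}\hat G_i\hat G_{i'},\qquad
\hat N_{jk}=\sum_iO^j_{ii}\hat G_i^2-\sum_{i,i'}O^j_{ii'}O^k_{ii'}\hat G_i\hat e_i\hat G_{i'}\hat e_{i'}. \tag{3.2}
$$
Let $\hat\alpha$ maximize over $\mathbb S$ the objective in (1.2) built from these estimates. All selections are taken to be measurable.

### 3.4 Asymptotic properties

**Theorem 2** (Bernstein-von Mises). *Let Assumptions 1-3 hold.*

*(a) If $J\to\infty$, there are random variables $\Delta_n\to_d\mathcal N(0,1)$ such that*
$$
\sup_B\Big|\pi_{\alpha^*}\big(\sqrt J(\theta-\theta_*)\in B\mid W_{1:n}\big)-\mathcal N(\Delta_n,1)(B)\Big|\to_p0,
$$
*where $B$ ranges over Borel sets.*

*(b) If $J/L^5\to\infty$, the same holds with $\hat\alpha$ in place of $\alpha^*$.*

*(c) With no condition on $J$, $\sup_\theta\ell_\alpha(\theta)-\ell_\alpha(\theta_*)$ is $O_p(1)$ for $\alpha=\alpha^*$ and $O_p(L)$ for $\alpha=\hat\alpha$.*

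Under (a) or (b), equal-tailed credible intervals have nominal asymptotic coverage. Part (c) limits the evidence against the truth to order $1+\log K$, compared with $\sqrt K$ in Theorem 1(b).

The proof has three steps. We first replace each profile ETEL by a quadratic form, uniformly in $\theta$. We then show that the noise in the pooled form is small relative to its curvature. Finally, we show that $\hat\alpha$ is close enough to $\alpha^*$ for the double use of the data to be harmless.

**Example 1** (continued). Three cases indicate the range of (1.2).

(i) Let the first stage be $c_nf(Z)$, with $f\notin\mathcal U$, $c_n$ bounded and $nc_n^2\to\infty$ arbitrarily slowly. Keep $\sigma$, the law of $Z$ and the spaces fixed, let their union be dense, and let $L\to\infty$. For each fixed $j$ we have $I_j^2/(I_j+N_{jj})\le J\le I_L$. Hence $J$ is asymptotic to Chamberlain's information $\lim_jI_j$.

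(ii) If $L=1$, then $\alpha^*=I/(I+N)$ and $J=I^2/(I+N)$.

(iii) Let $K_j=2^j$ and $I_j=t2^{j/2}$, with $1\le t\le L^3$ and $L\to\infty$. Every single level has precision $I_j^2/(I_j+N_{jj})\le Ct^2$. Taking $\alpha_j=2^{-j/2}1\{2^{j/2}\ge t\}$ in (3.1) gives $J\ge ct^2L$. For $t=1$, no level has diverging precision, yet the oracle pool is consistent and calibrated. For $t=L^3$, the estimated pool improves on the best single level by a factor of order $L$.

## 4 The Efficiency Bound

Let $k_j$ be the reproducing kernel of $\mathcal A_j$ in $L^2(P_Z)$, and let $Z'$ be an independent copy of $Z$.

**Assumption 4** (Localization). For a fixed bounded function $\omega$ with $\omega(x)\to0$ as $x\to\infty$,
$$
\mathbf E\big[\{(\beta(Z)-\beta(Z'))^2+(\kappa(Z)-\kappa(Z'))^2\}k_j(Z,Z')^2\big]\le K_j\,\omega(K_j).
$$

This holds for every basis when $\beta$ and $\kappa$ are constant. It also holds when they are uniformly equicontinuous and the spaces are piecewise polynomials whose mesh tends to zero with $K_j$. Indeed, $k_j$ then vanishes across cells, and $\mathbf Ek_j^2=K_j+m$.

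Let $\Pi_j$ be the orthogonal projection of $L^2(P_Z)$ on $\sigma\mathcal R_j$, with $\Pi_0=0$. Functions of $Z$ act on this space by multiplication. Put $\nu_j=\operatorname{tr}\{\kappa(\Pi_j-\Pi_{j-1})\}$. Let $t_1\ge\dots\ge t_L\ge0$ be the successive slopes of the least concave majorant of the origin and the points $(\nu_1+\dots+\nu_j,\,I_j)$. Define
$$
J^\circ=\sum_j\nu_j\frac{t_j^2}{1+t_j}=I_L-\sum_j\nu_j\frac{t_j}{1+t_j}. \tag{4.1}
$$

**Proposition 1.** *Under Assumptions 1 and 2, $cJ^\circ\le J\le J^\circ$. If also Assumption 4 holds and $J\to\infty$, then $J/J^\circ\to1$.*

The last sum in (4.1) is the risk of shrinking the optimal instrument at signal-to-noise ratios $t_j$. Thus the usable information is the classical information minus the cost of learning the instrument.

We now show that this cost is unavoidable in Example 1. Fix a law $P_Z$, spaces that satisfy Assumption 1, a point $\theta_0$ interior to $\Theta$, and a $2\times2$ matrix function $\Sigma(Z)$ with eigenvalues in $[c,C]$. Let $P_0$ be the law with $(Y,X)\mid Z\sim\mathcal N(0,\Sigma(Z))$. Compute $\sigma,\beta,\kappa$ and $N$ at $(P_0,\theta_0)$. For numbers
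$$
0\le a_1\le\dots\le a_L\le\sqrt n,
$$
let $J_a$ be (1.2) with $I$ replaced by $a$, including inside $V$.

Let $\mathcal C(a,d)$ consist of the pairs $(\theta,P)$ that satisfy (2.1) and the following conditions:

- $|\theta-\theta_0|\le d$, $Z\sim P_Z$, and $\operatorname{Var}[(Y,X)\mid Z]=\Sigma(Z)$.
- $|\mathbf E[X\mid Z]|\le n^{-1/8}$, $I_j(P)\ge a_j$ for all $j$, and $I_L(P)\le4a_L$.
- Assumption 2 holds, with fixed constants that admit the conditionally Gaussian laws satisfying the first two conditions.

**Theorem 3** (Efficiency bound). *(a) Let Assumption 4 hold at $P_0$, and let $J_a\to\infty$, $d_n\to0$ and $d_n^2J_a\to\infty$. Let $\Lambda$ be a bounded, continuous, even loss that is nondecreasing on $[0,\infty)$. Then*
$$
\inf_{\hat\theta}\ \sup_{(\theta,P)\in\mathcal C(a,d_n)}\mathbf E^P\Lambda\big(\sqrt{J_a}(\hat\theta-\theta)\big)\ \longrightarrow\ \int\Lambda\,d\Phi ,
$$
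*where the infimum is over all estimators. The limit is attained by the median of the pooled posterior whose weights solve (1.2) for $a$. If $J_a/L^5\to\infty$, it is also attained by the median of $\pi_{\hat\alpha}$, which uses no knowledge of $a$, $\Sigma$ or $P_Z$.*

*(b) If $J_a$ is bounded, then for every sufficiently small fixed $d>0$ no estimator is uniformly consistent over $\mathcal C(a,d)$.*

The restriction $a_L\le\sqrt n$ leaves out only cases in which the noise is negligible, since $J/I_L\to1$ whenever $I_L/K\to\infty$. The lower bound holds even if the errors are known to be Gaussian with covariance $\Sigma$.

## 5 Conclusion

Under weak identification, the choice of the number of expanded moments affects both coverage and first-order precision. Pooling the likelihoods gives a calibrated posterior under the conditions of Theorem 2. In linear IV regression it attains the minimax bound of Theorem 3.

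Our results concern one weakly identified parameter in a correctly specified model. The lower bound is proved only for linear IV, and it is relative to the chosen nested spaces. We do not claim that the conditions $K\le n^{1/5}$ and $J/L^5\to\infty$ are necessary.

## Appendix: Proofs

### A.1 Preliminaries

Write $\mathbf E_n$ for the sample mean, $T=n^{1/4}$, and $\|\cdot\|_{\rm HS}$ for the Hilbert-Schmidt norm. A subscript $\alpha$ denotes the $\alpha$-weighted sum over levels. Put
$$
\Psi(\alpha)=2H(\alpha)-V(\alpha),\qquad K(\alpha)=\sum_{j,k}\alpha_j\alpha_kK_{j\wedge k},\qquad E_j=(1-\Pi_j)\beta\Pi_j .
$$
Assumption 2 gives $c\le\sigma,\kappa\le C$ and $|\beta|\le C$. For $j\le k$, the definition of $N$ reads $N_{jk}=\operatorname{tr}\{\Pi_j(\kappa+\beta^2)\}-\operatorname{tr}(\Pi_j\beta\Pi_k\beta)$. Hence, for every $\alpha\in\mathbb R^L$,
$$
N_{jk}=\operatorname{tr}(\kappa\Pi_j)+\|(1-\Pi_k)\beta\Pi_j\|_{\rm HS}^2,\qquad \alpha'N\alpha=\operatorname{tr}(\kappa\Pi_\alpha^2)+\|E_\alpha\|_{\rm HS}^2. \tag{A.1}
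$$
So $cK_j\le N_{jk}\le CK_j$, and $V$ is positive definite.

If $l$ is the first index with $\alpha_l^*>0$, the first-order condition is $I_l=\sum_k\alpha_k^*(I_l+N_{lk})$. Therefore $\alpha^*\in\mathbb S$. Maximizing $\Psi(s\alpha)$ over $s\ge0$ gives (3.1). Using only level $L$, and then discarding the off-diagonal entries of $V$, we obtain
$$
c\frac{I_L^2}{I_L+K}\le J\le C\sum_j\frac{I_j^2}{I_j+K_j}. \tag{A.2}
$$
For $\alpha\in\mathbb S$, put $w_j=\sum_{k\ge j}\alpha_k$. Then
$$
\Psi(\alpha)=\sum_jb_jI_j-\alpha'N\alpha,\qquad b_j=\alpha_j(2-w_j-w_{j+1})\in[0,2\alpha_j],\qquad \sum_jb_j\le1. \tag{A.3}
$$

Let $\mathcal H$ be the range of $\Pi_L$. Define $x(\theta)\in\mathcal H$ by $\langle x(\theta),\phi\rangle=\sqrt n\,\mathbf E_n[\phi e_\theta/\sigma]$. Let $A_j(\theta)$ be the inverse of $\Pi_j\{\mathbf E[e_\theta^2\mid Z]/\sigma^2\}\Pi_j$ on the range of $\Pi_j$, extended by zero. Then $c\Pi_j\le A_j\le C\Pi_j$, and the first three derivatives of $A_j$ are bounded and supported on the same range. Set
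$$
Q_j(\theta)=\langle x(\theta),A_j(\theta)x(\theta)\rangle=\max_{a\in\mathcal R_j}\{2\sqrt n\,\mathbf E_n[ae_\theta]-\mathbf E[a^2e_\theta^2]\}.
$$
This is nondecreasing in $j$. To bound suprema over $\Theta$ we use
$$
\sup f^2\le C\int_\Theta(f^2+\dot f^2). \tag{A.4}
$$

### A.2 Quadratic approximation

**Lemma 1.** $\max_j\sup_\theta|\min\{-2\ell_j(\theta),T\}-\min\{Q_j(\theta),T\}|\to_p0$.

*Proof.* Let $\delta=n^{-0.27}$, so that $T\delta\to0$ and $(KT/n)^{1/2}\log n=o(\delta)$. With probability tending to one, the following hold for all $\theta$:

1. $\max_iF(W_i)\le C\log n$.
2. $|(\mathbf E_n-\mathbf E)[abv]|\le\delta\|a\|\|b\|$ for $a,b\in\mathcal A_L$ and $v\in\{1,e_\theta^2,e_\theta\dot e_\theta,\dot e_\theta^2\}$.
3. $|\mathbf E_n[ge_\theta]|+|\mathbf E_n[g\dot e_\theta]|\le n^{-1/2}(\log n)\|g\|$ for $g\in\mathcal U$.

The first follows from Assumption 2(b). For the second, truncate $F$ at $C\log n$ and apply the matrix Bernstein inequality (Tropp, 2012) on a grid of mesh $n^{-2}$. Each summand has norm at most $CK\log^2n$ and variance at most $CK$, so the error is $O(\sqrt{K/n}\log^2n)$. The third follows from (A.4), since the processes are centered and $m$ is fixed. We work on this event.

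Each $\gamma$ gives a residual $\rho=e_\theta-g$ with $g\in\mathcal U$. Define
$$
Q(g)=\max_{a\in\mathcal A_j}\{2\sqrt n(\mathbf E_n[ae_\theta]-\mathbf E[ag])-\mathbf E[a^2e_\theta^2]\}.
$$
This is the squared norm of a linear functional. As $g$ varies, the functional runs through all extensions to $\mathcal A_j$ of its restriction to $\mathcal R_j$. Thus $\min_gQ(g)=Q_j(\theta)$. It suffices to prove, uniformly, that $\min\{-2\ell_j(\theta,\gamma),T\}=\min\{Q(g),T\}+o(1)$.

If $a\in\mathcal A_j$ and $\max_i|a_i\rho_i|\le\delta$, feasible probabilities satisfy $\sum_i\log\{np_i(1+a_i\rho_i)\}\le0$, because $\log y\le y-1$. Therefore
$$
-\ell_j(\theta,\gamma)\ge\sum_ia_i\rho_i-(\tfrac12+\delta)\sum_ia_i^2\rho_i^2. \tag{A.5}
$$

*Case 1: $\|g\|^2\ge C_0T/n$, with $C_0$ large.* Testing with multiples of $g$ gives $Q(g)\ge cn\|g\|^2\ge T$. Take $a=-4Tg/(n\|g\|^2)$. Then $\max|a_i\rho_i|\le\delta$, $\sum a_i\rho_i\ge2T$, and
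$$
\sum a_i^2\rho_i^2\le CT^2n^{-1}(\|g\|^{-2}+K)\le T.
$$
By (A.5), both minima equal $T$.

*Case 2: $\|g\|^2<C_0T/n$.* Here $\mathbf E_n[a^2\rho^2]=(1+O(\delta))\mathbf E[a^2e_\theta^2]$. Replacing $\mathbf E[ag]$ by $\mathbf E_n[ag]$ changes $\sqrt{Q(g)}$ by $O(\delta\sqrt T)$, and hence changes $\min\{Q(g),T\}$ by $o(1)$. Make this replacement, and call the new value $Q$ and its maximizer $a^*$.

Using $a=n^{-1/2}\min\{1,\sqrt{T/Q}\}\,a^*$ in (A.5) gives $-2\ell_j(\theta,\gamma)\ge\min\{Q,T\}-o(1)$.

Now let $Q\le T$. On the ball $n\mathbf E[a^2e_\theta^2]\le9T$ we have $\max|a_i\rho_i|\le\delta$, so
$$
n(\mathbf E_ne^{a\rho}-1)=n\mathbf E_n[a\rho]+\tfrac n2\mathbf E[a^2e_\theta^2]+o(1).
$$
The left side is convex, zero at the origin and positive on the boundary. It therefore has an interior global minimizer $\hat a$, with value $-Q/2+o(1)$, and $\hat p_i\propto e^{\hat a_i\rho_i}$.

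The condition $\mathbf E_n[\hat a\rho e^{\hat a\rho}]=0$ gives $n\mathbf E_n[\hat a\rho]=-n\mathbf E[\hat a^2e_\theta^2]+o(1)$. Combined with the minimum value, this shows that $n\mathbf E_n[\hat a\rho]=-Q+o(1)$. Hence
$$
\ell_j(\theta,\gamma)=n\mathbf E_n[\hat a\rho]-n\log\mathbf E_ne^{\hat a\rho}=-Q/2+o(1).\qquad\square
$$

### A.3 Signal and noise

Let $\mu(\theta)=\mathbf Ex(\theta)$ and $s_j(\theta)=\langle\mu,A_j\mu\rangle$. Direct calculation gives
$$
Q_j(\theta)=K_j+(1-n^{-1})s_j(\theta)+R_j(\theta),\qquad \mathbf ER_j(\theta)=0. \tag{A.6}
$$
By Assumption 3, $\|\Pi_j\partial_\theta^k\mu\|^2\le CI_j$ for $k\le3$, and
$$
c(\theta-\theta_*)^2I_j\le s_j(\theta)\le C(\theta-\theta_*)^2I_j,\qquad \ddot s_j(\theta)=2I_j\{1+O(|\theta-\theta_*|)\}. \tag{A.7}
$$
Write $|\!|\!|R|\!|\!|=\max_{k\le2}\sup_\theta|\partial_\theta^kR|$. Let $\tilde R_j(\theta)$ be $\langle\dot x,A_j\dot x\rangle$ minus its mean. The scores are $S_j=-\dot Q_j(\theta_*)/2$, and they have mean zero.

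**Lemma 2.** *(a) For nonrandom $\alpha\in\mathbb S$, $\mathbf E|\!|\!|R_\alpha|\!|\!|^2\le C\{H(\alpha)+K(\alpha)\}$. Moreover, $\mathbf E\sup_\theta\tilde R_j^2\le C(I_j+K_j)$ and $\mathbf ER_j(\theta_*)^2\le CK_j$.*

*(b) $\operatorname{Var}(S_1,\dots,S_L)\le CV$.*

*(c) If $\alpha\in\mathbb S$ is nonrandom and $V(\alpha)\to\infty$, then $S_\alpha/\sqrt{V(\alpha)}\to_d\mathcal N(0,1)$.*

*Proof.* (a) Stack $x-\mu$ and its three derivatives at a given $\theta$ into $u=n^{-1/2}\sum_iu_i$. Then $\operatorname{Var}u_i\le C$ and $\mathbf E\|u_i\|^6\le CK^3$. Separating the diagonal from the off-diagonal terms gives, for any operator $A$,
$$
\operatorname{Var}\langle u,Au\rangle\le C(1+K^2/n)\|A\|_{\rm HS}^2\le C\|A\|_{\rm HS}^2. \tag{A.8}
$$
Each derivative of $R_\alpha$ of order at most three is a sum of boundedly many centered linear and quadratic forms in $u$.

The linear coefficients have squared norm at most $C(\sum_j\alpha_j\sqrt{I_j})^2\le CH(\alpha)$. The quadratic coefficients are derivatives of $A_\alpha$. A product of derivatives of $A_j$ and $A_k$ has bounded norm and rank at most $K_{j\wedge k}$. So these coefficients have squared Hilbert-Schmidt norm at most $CK(\alpha)$. Now apply (A.8) and (A.4).

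The bound for $\tilde R_j$ is obtained in the same way. The last bound holds because $\mu(\theta_*)=0$ removes the linear term.

(b) At $\theta_*$, write $-\dot x=D+v$ with $D=-\dot\mu$, so that $I_j=\|\Pi_jD\|^2$. Since $\dot A_j(\theta_*)=2\Pi_j\beta\Pi_j$,
$$
S_j=\langle D,\Pi_jx\rangle+\langle v,\Pi_jx\rangle-\langle x,\Pi_j\beta\Pi_jx\rangle.
$$
For any $\alpha\in\mathbb R^L$ we have $\sum_j\alpha_j\Pi_j\beta\Pi_j=\beta\Pi_\alpha-E_\alpha$. By (A.8) and (A.1),
$$
\operatorname{Var}S_\alpha\le C(\|\Pi_\alpha D\|^2+\|\Pi_\alpha\|_{\rm HS}^2+\|E_\alpha\|_{\rm HS}^2)\le C\alpha'V\alpha.
$$

(c) With $u=(x,v)$, write $S_\alpha=\langle l,u\rangle+\langle u,Au\rangle$, where $\|l\|^2\le V(\alpha)$ and $\|A\|\le C$. Replace the $u_i$ one at a time by Gaussian vectors with the same covariance.

Both kinds of summand satisfy $\mathbf E|\langle g,u_i\rangle|^3\le C\sqrt K\|g\|^3$. At the sum that omits $u_i$, the gradient of $S_\alpha/\sqrt{V(\alpha)}$ is independent of $u_i$, and its norm has third moment at most $CK^{3/2}$. For a test function with three bounded derivatives, Taylor's theorem bounds each replacement error by $CK^2n^{-3/2}$. The total is $O(K^2/\sqrt n)=o(1)$. We may thus take $u$ to be Gaussian.

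Let $\bar\beta=\Pi_L\beta\Pi_L$. Then $x$ is standard normal on $\mathcal H$. The vector $\tilde v=v-\bar\beta x$ is independent of $x$ and has covariance $\Pi_L(\kappa+\beta^2)\Pi_L-\bar\beta^2-D\otimes D/n$. Also
$$
S_j=\langle D,\Pi_jx\rangle+\langle\tilde v,\Pi_jx\rangle+\langle x,(\Pi_L-\Pi_j)\beta\Pi_jx\rangle .
$$
The three types of term are uncorrelated. For $j\le k$, their contributions to $\operatorname{Cov}(S_j,S_k)$ are
$$
I_j,\qquad \operatorname{tr}\{\Pi_j(\kappa+\beta^2-\beta\Pi_L\beta)\}-I_j/n,\qquad \operatorname{tr}\{\Pi_j\beta(\Pi_L-\Pi_k)\beta\}.
$$
These sum to $V_{jk}-I_j/n$, so $\operatorname{Var}S_\alpha=V(\alpha)\{1+O(1/n)\}$. Since $A$ and $\operatorname{Var}u$ are bounded, diagonalization shows that each cumulant of $S_\alpha$ of order at least three is $O(V(\alpha))$. Asymptotic normality follows. $\square$

By Lemma 2(a), there are variables $\zeta_j$ with $\mathbf E\zeta_j^2\le C$ such that $|\!|\!|R_j|\!|\!|+\sup|\tilde R_j|+1\le\zeta_j\sqrt{I_j+K_j}$. By Cauchy-Schwarz, uniformly over $\mathbb S$,
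$$
\sum_j\alpha_j\zeta_j\sqrt{I_j+K_j}\le O_p(\sqrt L)\sqrt{V(\alpha)}. \tag{A.9}
$$
We also have $cK(\alpha)\le V(\alpha)\le H(\alpha)+CK(\alpha)$ on $\mathbb S$.

### A.4 Normal approximation

Let $\mathcal O=\{\theta:Q_L(\theta)\le T/2\}$. By Lemma 1, $\ell_\alpha=-Q_\alpha/2+o_p(1)$ uniformly over $\mathcal O$ and $\mathbb S$. By (A.4), $\sup_\theta\|x-\mu\|^2=O_p(K)$. Thus, uniformly in $j$ and $\theta$,
$$
c(\theta-\theta_*)^2I_j-O_p(K)\le Q_j(\theta)\le C(\theta-\theta_*)^2I_j+O_p(K). \tag{A.10}
$$
With probability tending to one, $\mathcal O$ contains $\theta_*$, and $\mathcal O=\Theta$ unless $I_L\ge cT$.

**Lemma 3.** *Let $\alpha\in\mathbb S$ be possibly random, and write $H=H(\alpha)$. Suppose that, with probability tending to one, $H\ge c_1I_L$ whenever $I_L\ge K$, for some fixed $c_1>0$.*

*(a) With probability tending to one, $Q_\alpha$ and $-2\ell_\alpha$ exceed $cT$ outside $\mathcal O$.*

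*(b) If also $H\to_p\infty$ and $|\!|\!|R_\alpha|\!|\!|=o_p(H)$, then $\pi_\alpha$ is within $o_p(1)$ in total variation of $\mathcal N(\hat\theta,1/H)$, where $\hat\theta-\theta_*=\{1+o_p(1)\}S_\alpha/H$.*

*Proof.* (a) Outside $\mathcal O$, (A.10) gives $(\theta-\theta_*)^2I_L\ge cT$. Hence $I_L\ge K$ and $H\ge c_1I_L$. The levels with $I_j\ge c_1I_L/2$ then have total weight at least $c_1/2$. At these levels $Q_j\ge cT$ by (A.10), and $-2\ell_j\ge cT$ by Lemma 1. The other levels contribute nonnegative terms.

(b) By (A.6) and (A.7), uniformly in $\theta$,
$$
\ddot Q_\alpha(\theta)=2H\{1+O(|\theta-\theta_*|)+o_p(1)\},\qquad Q_\alpha(\theta)-Q_\alpha(\theta_*)\ge H\{c(\theta-\theta_*)^2-o_p(1)\}.
$$
So the minimizer $\hat\theta$ of $Q_\alpha$ is consistent, and the mean value theorem gives the stated expansion. The same two bounds give $Q_\alpha(\theta)-Q_\alpha(\hat\theta)\ge cH(\theta-\hat\theta)^2$ on $\Theta$. They also give $Q_\alpha(\hat\theta+y/\sqrt H)-Q_\alpha(\hat\theta)\to_py^2$, uniformly on compact sets.

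Dominated convergence proves the claim for the density proportional to $\pi e^{-Q_\alpha/2}$. Its normalizing constant is at least $cn^{-1/2}e^{-O_p(K)}$, because $H\le Cn$. Since $K=o(T)$, part (a) shows that the complement of $\mathcal O$ is negligible for both this density and $\pi_\alpha$. $\square$

### A.5 Proof of Theorem 1

For (a), take $\alpha=1$. Lemma 2(a) gives $|\!|\!|R|\!|\!|=O_p(\sqrt{I+K})=o_p(I)$. Apply Lemmas 3 and 2(c). The endpoints of the credible interval are $\hat\theta\pm\{z+o_p(1)\}/\sqrt I$, which gives the coverage.

For (b), $\ell=-Q/2+o_p(1)$ on all of $\Theta$. The first two derivatives of $Q$ are uniformly $O_p(\sqrt K)$, and $S/\sqrt V\to_d\mathcal N(0,1)$ with $V\ge cK$. Hence there are constants $b,B>0$ such that, with probability at least $1-\eta/2$ for large $n$,
$$
|\dot Q(\theta_*)|\ge b\sqrt K,\qquad \sup(|\dot Q|+|\ddot Q|)\le B\sqrt K.
$$
On this event, Taylor's theorem gives an interval of fixed length, on one side of $\theta_*$, where $Q\le Q(\theta_*)-b'\sqrt K$ for a fixed $b'>0$. On $|\theta-\theta_*|\le d$ we have $Q\ge Q(\theta_*)-Bd\sqrt K$. Both claims follow when $d$ is small. $\square$

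### A.6 Proof of Theorem 2

*Part (a).* By (3.1), (A.2) and Lemma 2(a), $\alpha^*$ satisfies the conditions of Lemma 3. Take $\Delta_n=S_{\alpha^*}/\sqrt J$ and apply Lemma 2(c).

*Part (b), step 1: the pilot.* At $\theta_*$ the pilot criterion is $O_p(L)$, by Lemmas 1 and 2(a). It is therefore $O_p(L)$ at $\tilde\theta$. This forces $\max_j\{-2\ell_j(\tilde\theta)\}=o_p(T)$, so Lemma 1 gives
$$
\sum_j\frac{(Q_j(\tilde\theta)-K_j)_+^2}{I_j+K_j}=O_p(L).
$$
By (A.6) and (A.7), $c(\tilde\theta-\theta_*)^2I_j\le(Q_j(\tilde\theta)-K_j)_++\zeta_j\sqrt{I_j+K_j}$. Square, divide by $I_j+K_j$, sum over $j$, and use (A.2). The result is $(\tilde\theta-\theta_*)^4J=O_p(L)$. Consequently,
$$
\eta_n:=|\tilde\theta-\theta_*|+\delta\log n=o_p(1/L).
$$

*Step 2: the estimated objective.* Work on the event in the proof of Lemma 1. Subtracting from $a\in\mathcal R_j$ its sample projection on $\mathcal U$ changes it by at most $C\delta\|a\|$, and maps $\mathcal R_j$ onto the column space of $B_j$. The residuals $\hat e$ and $\hat G$ differ from $e_{\tilde\theta}$ and $-\dot e_{\tilde\theta}$ by elements of $\mathcal U$ of norm at most $Cn^{-1/2}\log n$.

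Use orthonormal coordinates on $\mathcal H$. Each second moment matrix in (3.2) is then within $C\delta\log n$, in operator norm, of its population value at $\tilde\theta$. The normalized Jacobian vector is within $C\delta\log n$ of $-\dot x(\tilde\theta)$. Since $K\delta\log n\to0$, we obtain, uniformly in $j\le k$,
$$
\hat I_j=\langle\dot\mu,A_j\dot\mu\rangle(\tilde\theta)+\tilde R_j(\tilde\theta)+O(\delta\log n)I_j+o_p(1),\qquad \hat N_{jk}=N_{jk}(\tilde\theta)+O(\delta\log n)K_j.
$$
Here $N(\theta)$ is defined as $N$, with $(e_\theta,-\dot e_\theta)$ in place of $(\varepsilon,G)$. The factor $K_j$ appears because each trace contains a factor of rank $K_j$. For the same reason, $N_{jk}(\theta)$ has Lipschitz constant $CK_j$. It is at least $cK_j$, by (A.1) and Assumption 2(c).

So, with probability tending to one and whatever the size of $J$,
$$
|\hat I_j-I_j|\le C\eta_nI_j+\zeta_j\sqrt{I_j+K_j},\qquad |\hat N_{jk}-N_{jk}|\le C\eta_nK_j,\qquad \hat N_{jk}\ge cK_j. \tag{A.11}
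$$
By (A.3) and (A.9), the estimated objective satisfies, uniformly on $\mathbb S$,
$$
|\hat\Psi(\alpha)-\Psi(\alpha)|\le C\eta_n\{H(\alpha)+V(\alpha)\}+O_p(\sqrt L)\sqrt{V(\alpha)}.
$$

*Step 3: the weights.* Since $\hat\Psi(\hat\alpha)\ge0$ and $H\le\sqrt{JV}$, the last display gives $V(\hat\alpha)=O_p(J)$ and $H(\hat\alpha)=O_p(J)$. The first-order condition at $\alpha^*$ and the inequality $\hat\Psi(\hat\alpha)\ge\hat\Psi(\alpha^*)$ then give
$$
(\hat\alpha-\alpha^*)'V(\hat\alpha-\alpha^*)\le\Psi(\alpha^*)-\Psi(\hat\alpha)=O_p(\eta_nJ+\sqrt{LJ})=o_p(J/L).
$$
Thus $V(\hat\alpha)$, $\Psi(\hat\alpha)$ and $H(\hat\alpha)$ are all $J\{1+o_p(1)\}$.

Lemma 2(b) gives $S'V^{-1}S=O_p(L)$. By Cauchy-Schwarz, $S_{\hat\alpha}-S_{\alpha^*}=o_p(\sqrt J)$. By (A.9), $|\!|\!|R_{\hat\alpha}|\!|\!|=O_p(\sqrt{LJ})=o_p(J)$. Lemma 3 now proves (b).

*Part (c).* By passing to subsequences, we may assume that either $\mathcal O=\Theta$ with probability tending to one, or $I_L\ge cT$. In the second case $J\ge cT$, so the preceding steps apply and Lemma 3(a) disposes of the complement of $\mathcal O$. On $\mathcal O$,
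$$
\ell_\alpha(\theta)-\ell_\alpha(\theta_*)\le-cH(\alpha)(\theta-\theta_*)^2+|\theta-\theta_*|\,|\!|\!|R_\alpha|\!|\!|+o_p(1).
$$
For $\alpha^*$ we have $|\!|\!|R_{\alpha^*}|\!|\!|=O_p(\sqrt J)$, so the right side is $O_p(1)$.

For $\hat\alpha$, combine $\hat\Psi(\hat\alpha)\ge0$ with (A.3), (A.9) and (A.11). This gives
$$
cK(\hat\alpha)\le CH(\hat\alpha)+O_p(\sqrt L)\{H(\hat\alpha)+K(\hat\alpha)\}^{1/2}.
$$
Hence $V(\hat\alpha)=O_p(H(\hat\alpha)+L)$, and $|\!|\!|R_{\hat\alpha}|\!|\!|=O_p(\sqrt{LH(\hat\alpha)}+L)$. The right side is therefore $O_p(L)$. $\square$

### A.7 Proof of Proposition 1

The proof uses only that $(I_j)$ is nonnegative and nondecreasing, so it also applies to $(a_j)$. Put $\Pi_j^-=\Pi_j-\Pi_{j-1}$ and $I_0=0$. Note that $cK_j\le\nu_j\le CK_j$. By (A.1),
$$
\Psi(\alpha)=\sum_j(2w_j-w_j^2)(I_j-I_{j-1})-\sum_jw_j^2\nu_j-\|E_\alpha\|_{\rm HS}^2 .
$$
On $\mathbb S$, the sequence $2w_j-w_j^2$ is nonnegative and nonincreasing. Summation by parts shows that replacing $I$ by its concave majorant cannot decrease the first sum. Maximizing each term over $w_j$ then gives $J\le J^\circ$.

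Conversely, take $w_j=t_j/(1+t_j)$. The majorant agrees with $I$ at the ends of each maximal run of equal slopes. Hence $H(\alpha)=J^\circ$ and $V(\alpha)=J^\circ+\|E_\alpha\|_{\rm HS}^2$, so that
$$
J\ge\frac{(J^\circ)^2}{J^\circ+\|E_\alpha\|_{\rm HS}^2}.
$$
Furthermore,
$$
\|E_\alpha\|_{\rm HS}^2=\sum_j\|E_\alpha\Pi_j^-\|_{\rm HS}^2\le\sum_jw_j^2\|(1-\Pi_j)\beta\Pi_j\|_{\rm HS}^2\le C\sum_jw_j^2K_j\le CJ^\circ. \tag{A.12}
$$
This proves the first claim.

Let $P_j$ project on $\mathcal R_j$, and let $g$ be $\beta$ or $\kappa$. Since $(1-\Pi_j)\sigma P_j=0$,
$$
(1-\Pi_j)g\Pi_j=(1-\Pi_j)\sigma(1-P_j)gP_j\sigma^{-1}\Pi_j .
$$
The commutator of $g$ with the projection on $\mathcal A_j$ has kernel $\{g(z)-g(z')\}k_j(z,z')$. That projection differs from $P_j$ by a projection of rank $m$. Assumption 4 therefore gives
$$
\|g\Pi_j-\Pi_jg\|_{\rm HS}^2=2\|(1-\Pi_j)g\Pi_j\|_{\rm HS}^2\le C\{K_j\omega(K_j)+1\}. \tag{A.13}
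$$
In (A.12), the levels with $K_j\le\sqrt{J^\circ}$ contribute $O(\sqrt{J^\circ})$. By (A.13), the others contribute $o(J^\circ)$. $\square$

### A.8 Proof of Theorem 3

Write $J=J_a$, and let $t_j$ and $J^\circ$ refer to the profile $a$.

**Upper bound.** Take any sequence in $\mathcal C(a,d_n)$. The projection of the first stage on $\mathcal U$ has supremum norm at most $C\sqrt Kn^{-1/8}=o(1)$. So the conditional second moments of $(\varepsilon,G)$ differ uniformly by $o(1)$ from those at $P_0$, and $N_{jk}(P)=\{1+o(1)\}N_{jk}$.

Let $\alpha$ solve (1.2) for $a$. By (A.3), under $P$,
$$
H(\alpha)\ge J,\qquad \{1-o(1)\}J\le V(\alpha)\le2H(\alpha),\qquad \frac{H(\alpha)^2}{V(\alpha)}\ge\Psi(\alpha)\ge\{1-o(1)\}J.
$$
If $I_L(P)\ge K$, then (A.2) and $I_L(P)\le4a_L$ give $H(\alpha)\ge cI_L(P)$. Lemmas 2 and 3 therefore apply. Along subsequences, $\sqrt J$ times the error of the posterior median has a centered normal limit with variance at most one.

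The display also shows that $J(P)\ge\{1-o(1)\}J$. The claim for $\hat\alpha$ then follows from Theorem 2(b).

**Lower bound, step 1: a family of laws.** For $D\in\mathcal H$ and small $h$, let $P_{h,D}$ be conditionally Gaussian with covariance $\Sigma$ and
$$
\mathbf E[X\mid Z]=\frac{\sigma D}{\sqrt n(1-h\beta)},\qquad \mathbf E[Y\mid Z]=(\theta_0+h)\mathbf E[X\mid Z].
$$
It satisfies (2.1) at $\theta_0+h$, and
$$
I_j(P_{h,D})=\{1+O(h)\}\big\|\Pi_j\{D/(1-h\beta)\}\big\|^2. \tag{A.14}
$$
Put $Y^\dagger=(Y-\theta_0X)/\sigma$ and $X^\dagger=X/\sigma-\beta Y^\dagger$. Given $Z$, these are independent, with
$$
X^\dagger\sim\mathcal N(D/\sqrt n,\ \kappa),\qquad Y^\dagger\sim\mathcal N\Big(\frac{hD}{\sqrt n(1-h\beta)},\ 1\Big).
$$
In particular, the law of $(Z,X^\dagger)$ does not involve $h$.

**Step 2: a prior on the first stage.** Fix $\eta\in(0,1]$ and $k\ge2$, and put $\tau_j=(1+\eta)t_j$. Call level $j$ low if $K_j\le k$, and high otherwise. Let $D=\sum_j\xi_j$, with $\xi_j$ in the range of $\Pi_j^-$. At low levels, $\xi_j$ is a fixed vector with $\|\xi_j\|^2=\tau_j\nu_j$. At high levels, the $\xi_j$ are independent $\mathcal N(0,\tau_j\Pi_j^-\kappa\Pi_j^-)$. Let $\Xi$ be the covariance of $D$.

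Write $\bar a_j=\sum_{l\le j}t_l\nu_l$. Then $\bar a_j\ge a_j$, $\bar a_L=a_L$ and $\bar a_j\ge ct_jK_j$. At a high level, $\|\xi_j\|^2$ has mean $\tau_j\nu_j$ and variance at most $C(\tau_j\nu_j)^2/K_j$. By Chebyshev's inequality, outside an event of probability $C/(\eta^2k)$,
$$
(1+\eta/2)\bar a_j\le\|\Pi_jD\|^2\le3\bar a_j\quad\text{for all }j.
$$

Next, $D/(1-h\beta)=D+hgD$, where $g=\beta/(1-h\beta)$ is bounded. We bound $\|\Pi_jgD\|^2$ by splitting $D$ into three parts.

- Levels up to $j$ contribute at most $C\bar a_j$.
- Low levels above $j$ contribute at most $Ct_jk\le Ck\bar a_j$.
- High levels above $j$ give a centered Gaussian vector of dimension $K_j$ with covariance at most $Ct_j$. Its squared norm exceeds $Ck\bar a_j$ with probability at most $C/(k^2K_j)$.

These probabilities sum to at most $C/k^2$. Also $\|D\|_\infty/\sqrt n\le C\sqrt{Ka_L/n}=o(n^{-1/8})$. Therefore, by (A.14), for $|h|\le d$ with $|h|\sqrt k\le c\eta$,
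$$
\Pr\{(\theta_0+h,P_{h,D})\in\mathcal C(a,d)\}\ge1-C/(\eta^2k). \tag{A.15}
$$

**Step 3: what the data reveal about $D$.** Define $\hat M$ on $\mathcal H$ by $\langle\phi,\hat M\psi\rangle=\mathbf E_n[\phi\psi/\kappa]$, and let $M=\Pi_L\kappa^{-1}\Pi_L$. The matrix Bernstein inequality gives $\|\hat M-M\|\to_p0$. It also gives $\mathbf E_n\phi^2=\{1+o_p(1)\}\|\phi\|^2$ uniformly on $\mathcal H$.

Given $(Z_i,X_i^\dagger)_{i\le n}$, the vector $D$ is Gaussian with mean $\hat D=\sum_{\rm low}\xi_j+\hat\xi$ and covariance $\Xi-\Gamma$, where
$$
\Gamma=\Xi(\Xi+\hat M^{-1})^{-1}\Xi,\qquad \hat\xi\mid Z_{1:n}\sim\mathcal N(0,\Gamma).
$$
The two parts of $\hat D$ are orthogonal. With probability tending to one, $c\le\hat M^{-1}\le C$. At a high level, $\Xi$ has $K_j-K_{j-1}$ eigenvalues of order $\tau_j$. It follows that
$$
\operatorname{tr}\Gamma\le CJ^\circ,\qquad \|\Gamma\|\le CJ^\circ/k,\qquad \|\Xi-\Gamma\|_{\rm HS}^2\le CJ^\circ. \tag{A.16}
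$$
For the low levels,
$$
\sum_{\rm low}\|\xi_j\|^2\le\sum_{\rm low}\nu_j\frac{\tau_j^2}{1+\tau_j}+Ck. \tag{A.17}
$$

For part (a), take $k=\sqrt J$. We need the exact constant in $\operatorname{tr}\Gamma$. The operator $M^{-1}$ is the Schur complement of $\kappa$ onto $\mathcal H$, and $\Xi$ is supported on $\mathcal H$. Hence $(\Xi+M^{-1})^{-1}=\Pi_L(\Xi+\kappa)^{-1}\Pi_L$, and
$$
\operatorname{tr}\Gamma=\{1+o_p(1)\}\|(\Xi+\kappa)^{-1/2}\Xi\|_{\rm HS}^2 .
$$
Let $w_j=\tau_j/(1+\tau_j)$ and $\Upsilon=\sum_{\rm high}w_j\Pi_j^-$. Then
$$
\Xi=(\Xi+\kappa)\Upsilon-\sum_{\rm high}w_j(1-\Pi_j^-)\kappa\Pi_j^- .
$$
Apply (A.13) at levels $j$ and $j-1$. The last sum has squared Hilbert-Schmidt norm $o(\sum_{\rm high}w_j^2K_j)=o(J)$. Moreover,
$$
\|(\Xi+\kappa)^{1/2}\Upsilon\|_{\rm HS}^2=\sum_{\rm high}\nu_j\frac{\tau_j^2}{1+\tau_j}.
$$
So $\operatorname{tr}\Gamma$ equals this sum up to $o_p(J)$.

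By (A.16), the conditional variance of $\|\hat\xi\|^2$ is at most $2\|\Gamma\|\operatorname{tr}\Gamma=o_p(J^2)$. Adding (A.17) and using Proposition 1 gives
$$
\|\hat D\|^2\le\{(1+\eta)^2+o_p(1)\}J. \tag{A.18}
$$

**Step 4: reduction to a normal mean.** Define $O_h\phi\in\mathbb R^n$ to have coordinates $\phi(Z_i)/\{\sqrt n(1-h\beta(Z_i))\}$. Integrate out $D$. Given $(Z_i,X_i^\dagger)_{i\le n}$,
$$
(Y_i^\dagger)_{i\le n}\sim\mathcal N\big(hO_h\hat D,\ \mathrm{Id}+h^2O_h(\Xi-\Gamma)O_h'\big).
$$
With probability tending to one, $\|O_h\|\le C$ and $\|O_h-O_0\|\le C|h|$. By Pinsker's inequality, the total variation distance of this law from $\mathcal N(hO_0\hat D,\mathrm{Id})$ is at most
$$
Ch^2(\|\hat D\|+\|\Xi-\Gamma\|_{\rm HS}). \tag{A.19}
$$

For part (a), let $y=\sqrt Jh$ be uniform on $[-B,B]$, independently of $D$. The probability in (A.15) tends to one. Since the loss is bounded, the minimax risk is at least the Bayes risk minus $o(1)$. The bound (A.19) is $O_p(J^{-1/2})$, so we may compute this risk in the approximating experiment.

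Conditionally on $(Z_i,X_i^\dagger)_{i\le n}$, that experiment amounts to one normal observation with mean $y$ and variance $J/\|O_0\hat D\|^2$. By (A.18), this variance is at least $(1+2\eta)^{-2}$ with probability tending to one. The Bayes risk is therefore asymptotically at least that for an observation $\mathcal N(y,(1+2\eta)^{-2})$. As $B\to\infty$, the latter risk tends to $\int\Lambda\{z/(1+2\eta)\}\,d\Phi(z)$. Letting $\eta\to0$ proves (a).

For part (b), $J^\circ$ is bounded by Proposition 1. Take $\eta=1$, and fix $k$ so large that the right side of (A.15) is at least $7/8$. By (A.16), (A.17) and (A.19), the mixtures at $0$ and at $h$ are at total variation distance at most $C|h|\sqrt{J^\circ+k}+o(1)$. Fix $h>0$ so small that this is at most $1/4$ and (A.15) applies.

Under one of the two mixtures, any estimator errs by at least $h/2$ with probability at least $3/8$. It therefore does so with probability at least $1/4$ at some member of $\mathcal C(a,d)$. $\square$
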